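# One Shapley Value, Many Model Counts: Tight Bounds for $\epsilon$-Exact Attribution on Tractable Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of $\epsilon$-exact Shapley computation on tractable circuits, in which sums and products of games are nested and subcomputations are shared. For $s$ nodes, $d$ features and $\epsilon=2^{-b}$, Gauss–Legendre quadrature computes all attributions in $\tilde O(s\,d^{1/2}b^{3/2})$ time, rounding included. Our main result is a converse. A deterministic reduction reads the total model count of a circuit under about $d^{1/2}b^{3/2}$ different conditionings from a single Shapley computation. Consequently, for every polynomial relation among $b\le d\le s$, a polynomial improvement on quadrature would give polynomial improvements on exhaustive search for both 3-Orthogonal Vectors and formula satisfiability. If either problem is hard, the complexity on d-DNNFs with $n$ nodes is $n^{3/2\pm o(1)}$ at tolerance $n^{-2}$ and $n^{3\pm o(1)}$ for exact values. Under the $k$-Cycle hypothesis, the three-parameter bound is tight even for OBDDs that are large relative to $d$. For algorithms that access the game through expectations, optimality is unconditional: for $\epsilon\le d^{-3}$, the number of gradient evaluations of the multilinear extension needed is $\Theta(\min\{d,\sqrt{d\log(1/\epsilon)}\})$.

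## 1 Introduction

Shapley values (SVs) average marginal contributions over exponentially many coalitions. Owen (1972) expressed this average as a one-dimensional integral. QuadraSHAP (Mohammadi et al., 2026) evaluates the integral by Gauss–Legendre (GL) quadrature for weighted sums of product games, and certifies a node budget for a prescribed tolerance. Such a budget is sufficient. It leaves open how much computation a prescribed accuracy requires, and whether a different algorithm could avoid evaluating the model repeatedly.

We address this question for the circuits obtained by nesting sums and products of games. They include d-DNNFs and ordered binary decision diagrams (OBDDs), the standard classes on which SVs take polynomial time (Van den Broeck et al., 2022; Deutch et al., 2022; Arenas et al., 2023). On these circuits an expectation takes one pass, and all Banzhaf values take two. We know of no earlier lower bound, conditional or otherwise, showing that SVs cost polynomially more.

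Several hypotheses of fine-grained complexity, including ETH and hence SETH, were refuted in 2026 (see Fischer, 2026). We use none of those. Our main theorem is an unconditional reduction, and its consequences are stated as algorithms for problems that, to our knowledge, remain open. Appendix A discusses earlier work.

**The paper makes three contributions.**

**First, we bound the cost of quadrature on circuits in finite precision.** The time is $\tilde O(s\,d^{1/2}b^{3/2})$ (Proposition 1). The number of quadrature nodes is optimal up to a constant, even against adaptive, randomized methods that leave Owen's diagonal (Proposition 2).

**Second, we show that one Shapley computation contains $d^{1/2}b^{3/2}$ model counts.** This is the main result (Theorem 3). The reduction stores separate counts in the location of the integration variable, in the degree of the integrand, and in its digits.

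**Third, we obtain matching conditional lower bounds in size, dimension and precision together** (Corollary 4). They apply to arbitrary algorithms that see the whole circuit.

| Task on circuits with $n$ nodes | Time, up to logarithms | Exponent optimal under |
|---|---|---|
| d-DNNF, one or all SVs, $\epsilon=n^{-2}$ | $n^{3/2}$ | OV |
| d-DNNF, all SVs, exact | $n^3$ | 3-OV |
| d-DNNF, one or all SVs, exact, $d\le\sqrt n$ | $nd^2$ | OV |
| d-DNNF, all SVs, $b\le d$ bits | $nd^{1/2}b^{3/2}$ | 3-OV |
| OBDD, one or all SVs, $b\le d\le n^{\alpha_0}$ | $nd^{1/2}b^{3/2}$ | $k$-Cycle |

*Table 1: Summary. Here $d$ and $b$ are fixed positive powers of $n$, and $\alpha_0>0$ is an absolute constant. The first four rows also follow from hardness of formula satisfiability.*

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. Time is measured on a word RAM with logarithmic word size, and $\tilde O$ hides polylogarithmic factors. Randomized algorithms succeed with probability at least $2/3$. Proofs are in Appendices B and C.

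**Shapley values.** The multilinear extension of a game $v:2^{[d]}\to\mathbb R$ is $\bar v(z)=\sum_S v(S)\prod_{j\in S}z_j\prod_{j\notin S}(1-z_j)$. Owen's identity is
$$\phi_i(v)=\int_0^1 g_i(t)\,dt,\qquad g_i(t):=\partial_i\bar v(t,\dots,t).\tag{1}$$
An output is *$\epsilon$-exact* if every requested SV has absolute error at most $\epsilon$. Our time bounds count rounding error toward $\epsilon$.

**Product circuits.** The following definition allows the sums and products of Mohammadi et al. to be nested.

**Definition 1.** A *product circuit* is an acyclic circuit of binary sum and product gates. A leaf is a constant or a triple $(j,u,\tilde u)$, which has value $u$ if $j\in S$ and $\tilde u$ otherwise. Every gate has a feature below it, and the two children of a product gate have no feature in common. The circuit is *normalized* if replacing all leaf numbers by their absolute values gives a game $v^+\le1$.

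Normalization only fixes the output scale. We discard features that do not occur, so $d\le s$.

**Boolean circuits.** A *d-DNNF* is a circuit of binary $\wedge$ and $\vee$ gates over literals and constants. The children of each $\wedge$ have disjoint variables, and the children of each $\vee$ are mutually exclusive. An *OBDD* is a branching program that tests variables in a fixed order, each at most once. It converts to a d-DNNF of linear size. It is *complete* if every accepting path tests every variable.

For an input $y$ and independent background bits $X_j$ with means $\lambda_j$, a d-DNNF $C$ defines the interventional game $v(S)=\mathbb E\,C(y_S,X_{[d]\setminus S})$. After constants are propagated, replacing $\wedge,\vee$ by $\times,+$ gives a normalized product circuit for $v$.

Our time lower bounds take $y=(1,\dots,1)$ and all $\lambda_j=\lambda$. They hold for both the *baseline game* $\lambda=0$ and the *uniform game* $\lambda=1/2$. Let $[G](t)$ be the probability that a gate $G$ is true when all features are independently true with probability $t$. A change of variable in (1) gives
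$$\phi_i=\int_\lambda^1\bigl([C|_{i=1}](t)-[C|_{i=0}](t)\bigr)\,dt.\tag{2}$$

**GL quadrature.** The $m$-node rule on $[0,1]$ has positive weights summing to one and is exact up to degree $2m-1$. For $m\ge2$ and $\rho>1$, its error on a polynomial $g$ is at most
$$\frac{32}{15}\,\frac{\rho^{-2m}}{1-\rho^{-2}}\,\max\Bigl\{|g(z)|:\ z\in\mathbb C,\ |z|+|1-z|=\tfrac{\rho+\rho^{-1}}2\Bigr\}\tag{3}$$
(Trefethen, 2013, Theorem 19.3).

**Hardness hypotheses.** In $k$-OV we are given $k$ lists of $N$ vectors in $\{0,1\}^K$, and seek one vector from each list so that their coordinatewise product is zero. OV is the case $k=2$. Each hypothesis below says that no $\gamma>0$ permits the stated running time.

- *$k$-OV, in moderate dimension:* time $N^{k-\gamma}K^{O(1)}$ (Gao et al., 2017).
- *Formula satisfiability:* time $2^{(1-\gamma)V}L^{O(1)}$ for formulas with $V$ variables and $L$ leaves.
- *$k$-Cycle:* time $O(N^{2-\gamma})$, for every fixed $k$, to detect a $k$-cycle in a directed graph with $N$ edges (Ancona et al., 2019).

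## 3 Shapley Values for Product Circuits via GL Quadrature

### 3.1 A Sufficient Budget in Finite Precision

The certificate of QuadraSHAP bounds the maximum in (3) factor by factor. A circuit can expand into exponentially many products, so we bound the maximum using only the range of the game.

**Proposition 1.**

1. *If $|v|\le1$ and $m\ge2$, the $m$-node rule applied to (1) has error at most $6d\,e^{-2m^2/d}$ for every feature.*
2. *Consider a normalized product circuit with $s$ nodes whose leaf numbers are $O(b)$-bit rationals. Its $2^{-b}$-exact SVs can be computed deterministically in $\tilde O(s\,d^{1/2}b^{3/2})$ time.*
3. *All exact SVs of the baseline or uniform game of a d-DNNF can be computed in $\tilde O(sd^2)$ time.*

The algorithm makes a forward and a backward pass at each of about $\sqrt{db}$ nodes, using numbers of about $b$ bits.

### 3.2 The Budget Is Necessary

A *query* at $z\in\mathbb R^d$ returns $\bar v(z)$ and $\nabla\bar v(z)$ exactly. This model covers coalition sampling, interpolation and every quadrature rule for (1).

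**Proposition 2.** *Let $\epsilon\le d^{-3}$. Computing $\epsilon$-exact SVs of games with $|v|\le1$ takes*
$$\Theta\bigl(\min\{d,\sqrt{d\log(1/\epsilon)}\}\bigr)$$
*queries. The lower bound holds for one feature and for adaptive randomized algorithms. GL quadrature attains it for all features at once.*

An algorithm that sees the circuit is not bound by Proposition 2, because it might share work between quadrature nodes. The next section treats such algorithms.

## 4 Model Counts and Their Induced Shapley Values

### 4.1 From a Batch of Counts to One Integral

**Definition 2.** Let $\Gamma$ be a d-DNNF on $K$ variables, each declared *fixed* or *free*. Let $M$ and $B$ be powers of two. A *batch* is a family $a(x,q,r)$ of assignments to the fixed variables, indexed by $x\in[M]$ and $q,r\in[B]$. Its *count* is
$$\sum_{x,q,r}\#\bigl(\Gamma\mid a(x,q,r)\bigr),$$
where $\#$ counts satisfying assignments of the free variables. The batch is *split* if the value of each fixed variable depends only on $(x,q)$ or only on $r$.

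Direct evaluation takes $MB^2$ passes over $\Gamma$. Below, $O^*$ hides a fixed polynomial in $K$ and $\log(2MB)$.

**Theorem 3.** *Consider the baseline or the uniform game. A batch can be preprocessed in $(KMB)^{O(1)}$ time, without access to $\Gamma$, so that the following holds. Given $\Gamma$ with $Y$ nodes, one can construct a d-DNNF $C$ with $O^*(M^2B)$ features and an integer $b=O^*(B)$ in each of these forms.*

1. *The circuit $C$ has $O^*(Y+M^2B+MB^2)$ nodes, and the count is recovered from the $2^{-b}$-exact SV of one designated feature.*
2. *If the batch is split, $C$ has $O^*(Y+M^2B)$ nodes, and the count is recovered from the $2^{-b}$-exact SVs of all features.*
3. *If $\Gamma$ is a complete OBDD in which $Y'$ nodes test fixed variables, part 1 holds with an OBDD $C$ of $O^*(Y+(Y'+1)M^4B^2)$ nodes.*
4. *If $B=1$ and there are $K_0$ free variables, $C$ has $O^*(Y+M^2)$ nodes, and one SV with tolerance $(3/8)^{K_0}/(2^{10}M)$ decides whether the count is positive.*

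*Construction and recovery are deterministic. Their time is bounded by the stated size bound plus $O^*(MB^2)$.*

The two children of a conjunction cannot share a feature, but in (2) they share the bias $t$. A block of about $M^2b$ features can determine which of $M$ intervals contains $t$, with failure probability $2^{-b}$. Disjoint blocks therefore agree on an index $x$. On the $x$-th interval we make the integrand encode an integer polynomial. Its value at $-q$, modulo the $r$-th of $B$ prime powers, gives the count indexed by $(x,q,r)$. With $B\approx b$ and $M\approx\sqrt{d/b}$, the batch has $d^{1/2}b^{3/2}$ members. This is the factor that multiplies $s$ in Proposition 1.

### 4.2 Optimal Running Times

Fix $0\le\beta\le\alpha\le1$ with $\alpha>0$. Let $\mathrm{Shap}(\alpha,\beta)$ be the problem of computing $\epsilon$-exact SVs for circuits with at most $n$ nodes and at most $n^\alpha$ features. The tolerance is $\epsilon=2^{-\lceil n^\beta\rceil}$ if $\beta>0$, and $\epsilon=n^{-2}$ if $\beta=0$. Proposition 1 solves it in $\tilde O(n^\kappa)$ time, where
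$$\kappa=1+\frac\alpha2+\frac{3\beta}2 .$$

**Corollary 4.** *There is an absolute constant $\alpha_0>0$ such that the following holds for every $\delta>0$ and for either game. An $O(n^{\kappa-\delta})$-time algorithm for $\mathrm{Shap}(\alpha,\beta)$ refutes*

1. *the 3-OV and formula satisfiability hypotheses, if it computes all SVs of d-DNNFs;*
2. *both of these and the OV hypothesis, if $\alpha+3\beta\le2$ and it computes one designated SV of d-DNNFs;*
3. *the $k$-Cycle hypothesis, if $0<\beta\le\alpha\le\alpha_0$ and it computes one designated SV of OBDDs.*

*A randomized algorithm refutes the randomized form of each hypothesis.*

An exact algorithm solves the case $\beta=\alpha$, which gives the exact rows of Table 1. Banzhaf values are $g_i(1/2)$, so the proof of Proposition 1 computes them in $\tilde O(sb)$ time. Under the hypotheses, SVs on the same circuits are more expensive by a factor of $(db)^{1/2-o(1)}$.

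## 5 Conclusion

GL quadrature uses an optimal number of expectations for bounded games. On d-DNNFs its running time is also conditionally optimal in size, dimension and precision. The time lower bounds use shared subcircuits, so they do not apply to trees or to explicitly listed sums of product games. Two cases remain open: a single feature when $\alpha+3\beta>2$, and coarse tolerances, where sampling competes with quadrature.

## Appendix A. Relation to Earlier Work

**Quadrature-based explainers.** Li et al. (2026) and Wettenstein et al. (2026) apply GL quadrature to trees. Mohammadi et al. (2026) treat product games, obtain a square-root node budget from (3), and note the extension of quadrature to tensor networks. Proposition 1 adapts their argument. Heidari and Rabusseau (2026) obtain all SVs of a tensor network from $O(d)$ sweeps. The backward pass on d-DNNFs is due to Darwiche (2001).

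**Complexity of SVs.** Van den Broeck et al. (2022) and Kara et al. (2023) prove polynomial-time equivalences between SVs and counting, without determining the polynomial overhead. Uribarri and Matakos (2026) prove lower bounds for exact methods that query coalition values. Proposition 2 concerns a stronger oracle and allows error.

**Borrowed techniques.** Williams (2016) encodes a batch of circuit inputs as values of univariate polynomials, and our index $q$ uses this idea. The index $r$ uses Chinese remaindering. Encoding a bit by the pairs $10$ and $01$ is von Neumann's device (1951). Detecting a bias with limited resources is the coin problem (Brody and Verbin, 2010). The list problem in Appendix C.4 extends Formula-Pair (Abboud and Bringmann, 2018). Gaussian priors are a standard tool for query lower bounds (Traub et al., 1988). The new steps are locating $t$ with a circuit of nearly linear size, combining the three indices, and recovering an exact count from approximate SVs.

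## Appendix B. Circuits That Locate the Bias and Store Polynomials

We repeatedly use one construction. Suppose that two quantities depend on disjoint features, take at most $A$ values each, and have an indicator gate for each value. Any function $f$ of the two then has the indicator gates
$$\bigvee_{f(a,a')=c}(G_a\wedge G'_{a'}).$$
These form a d-DNNF with $O(A^2)$ additional nodes. We call a computation built this way a *tree computation*.

Set $\eta=1/(128M)$ and $t_x=\frac12+(16x-8)\eta$ for $x\in[M]$. The open *cells* $(t_x-8\eta,t_x+8\eta)$ are disjoint and lie in $[\frac12,\frac58]$. Let
$$J_x=[t_x-\eta,t_x+\eta],\qquad I_x=[t_x-3\eta,t_x+3\eta],\qquad \omega=t(1-t).$$

**Lemma 1 (Locating the bias).** *Let $j\in\{1,3\}$ and $R\ge1$. There is a d-DNNF with $\tilde O(M^2R)$ nodes and mutually exclusive gates $S_1,\dots,S_M$ such that, for all $t\in[0,1]$,*
$$[S_x](t)\ge1-2^{-R}\ \text{ if }|t-t_x|\le j\eta,\qquad [S_x](t)\le2^{-R}\ \text{ if }|t-t_x|\ge(j+2)\eta .$$
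*The same guarantees hold for $M$ exits of an OBDD with $O(M^2R)$ features and $O(M^4R^2)$ nodes.*

*Proof.* For the OBDD, count the true features among $\lceil R/\eta^2\rceil$ features, and exit at $x$ if their fraction is within $(j+1)\eta$ of $t_x$. By Hoeffding's inequality, the fraction deviates from $t$ by at least $\eta$ with probability at most $2e^{-2R}\le2^{-R}$. The smaller d-DNNF takes three steps.

*Estimation.* We define $X_i\in2^{-\lceil i/2\rceil}\mathbb Z\cap[0,1]$ from $2^i$ features. Let $X_0$ be one feature. For $i\ge1$, average two copies $X,X'$ of $X_{i-1}$ on disjoint features. For odd $i$ the average lies on the required grid. For even $i$ it may lie midway between two grid points, and then we round it *toward $X$*.

Exchanging $X$ and $X'$ preserves their joint law and their average, and negates the rounding error. Hence the error has mean zero and is uncorrelated with the average. Its square is at most $2^{-i-2}$. Therefore
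$$\mathbb EX_i=t,\qquad \operatorname{Var}X_i\le\tfrac12\operatorname{Var}X_{i-1}+2^{-i-2},$$
and by induction $\operatorname{Var}X_i\le(i+1)2^{-i-2}$.

Let $i^*$ be the first index at which this bound is at most $\eta^2/8$, so that $2^{i^*}=\tilde O(M^2)$. Chebyshev's inequality gives $|X_{i^*}-t|<\eta$ with probability at least $7/8$. Level $i$ of this tree computation has $2^{i^*-i}$ merges with $O(2^i)$ nodes each. The total size is $\tilde O(M^2)$.

*Amplification.* Let $A$ be a union of intervals, and let $R'=R+\log(2M)$. Take $2^k$ disjoint copies of the bit $\mathbf 1[X_{i^*}\in A]$, where $2^k$ is the least power of two that is at least $32R'$. Average these bits along a balanced tree, rounding down to a multiple of $1/(8k)$ at each merge. Accept if the result is at least $1/2$. Each merge costs $O(k^2)$ nodes, and the result is within $1/8$ of the true average.

Suppose that $(t-\eta,t+\eta)$ is contained in $A$ or is disjoint from $A$. Each bit then differs from $\mathbf 1[t\in A]$ with probability at most $1/8$. By Hoeffding's inequality, fewer than a quarter of the bits differ, except with probability $e^{-2^k/32}\le2^{-R'}$. Outside that exception, this *tester for $A$* outputs $\mathbf 1[t\in A]$.

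*Selection.* Use one tester for $A_0=\bigcup_x[t_x-(j+1)\eta,\,t_x+(j+1)\eta]$. For each of the $\log M$ bit positions, use a tester for the union of the cells for which $x-1$ has that bit set. All testers have disjoint features. Let $S_x$ state that the first tester accepts and the others spell $x-1$.

If $|t-t_x|\le j\eta$, a union bound gives the first inequality. Now let $|t-t_x|\ge(j+2)\eta$. If $t$ is that far from every centre, the first tester rejects with probability at least $1-2^{-R'}$. Otherwise $(t-\eta,t+\eta)$ lies in another cell, and one bit tester contradicts $x$ with at least that probability. ∎

We write $\mathrm{Win}_x$ for the gates with $j=1$ and $\mathrm{Sel}_x$ for those with $j=3$. Thus $\mathrm{Sel}_x$ is almost always true for $t\in I_x$. The gate $\mathrm{Win}_x$ is almost always true on $J_x$ and almost always false outside $I_x$.

A *coded bit* is a pair of features, with $10$ meaning one, $01$ meaning zero, and the other two patterns rejected. Each value has probability $\omega$. For an integer $0\le c<2^e$, let $\mathrm{Num}_e(c)$ read $e$ coded bits and accept if they form an integer below $c$. This is an OBDD with $O(e)$ nodes, and
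$$[\mathrm{Num}_e(c)]=c\,\omega^e .$$

**Lemma 2 (Storing polynomials).** *Let $\Pi\ge2$ be an integer. There is $e=O(B\log(2B)+\log\Pi)$ such that each polynomial $A$ below has an OBDD $\mathrm{Poly}(A)$ with $[\mathrm{Poly}(A)]=\omega^eA(t)$. All these OBDDs use one ordered block of $O(e)$ features.*

1. *An integer constant in $[0,\Pi]$, or a product $\prod_{q\in Q}(t+q)$ with $Q\subseteq[B]$. The size is $O(e)$.*
2. *A polynomial of degree below $B$ with integer coefficients in $[0,\Pi]$. The size is $O(Be)$.*

*Proof.* Constants use $\mathrm{Num}$. For the factor $t+q$, let $k=\log B+2$. Read one feature, then run $\mathrm{Num}_k(q+1)$ if it is true and $\mathrm{Num}_k(q)$ otherwise. This accepts with probability $\omega^k(t+q)$, and concatenation multiplies such factors.

For $A=\sum_kA_kt^k$, read $k$ from $\log B$ coded bits, require the next $k$ features to be true, and run $\mathrm{Num}_{e-\log B}(A_k)$.

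Wherever the exponent of $\omega$ falls short of $e$ by $e'>0$, append $\mathrm{Num}_{e'}(1)$. Every path reads an initial segment of the block in order. ∎

**Lemma 3 (Conditioning).** *If a real polynomial $P$ has degree at most $D$ and coefficient vector $p$, then*
$$\int_{J_x}P(t)^2\,dt\ \ge\ \Bigl(\frac{\eta}{D+1}\Bigr)^{2D+2}\|p\|_2^2 .$$

*Proof.* Let $\tau=2\eta/(D+1)$ and $\vartheta\in[0,\tau]$. Interpolate $P$ at the points $y_i=t_x-\eta+i\tau+\vartheta$ for $0\le i\le D$. The coefficients of each Lagrange polynomial have $\ell_1$-norm at most $(2/\tau)^D$, so $\|p\|_2\le(2/\tau)^D\sum_i|P(y_i)|$. Averaging over $\vartheta$ and applying Cauchy–Schwarz gives
$$\|p\|_2\le(2/\tau)^D\tau^{-1}\int_{J_x}|P|\le(2/\tau)^{D+1}\Bigl(\int_{J_x}P^2\Bigr)^{1/2}.\qquad∎$$

## Appendix C. Proofs

### C.1 Proof of Proposition 1

**Part 1.** We have
$$g_i(z)=\sum_{S\not\ni i}\bigl(v(S\cup\{i\})-v(S)\bigr)z^{|S|}(1-z)^{d-1-|S|},$$
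so $|g_i(z)|\le2(|z|+|1-z|)^{d-1}$. For $\rho=e^\sigma$, the maximum in (3) is at most $2(\cosh\sigma)^d\le2e^{d\sigma^2/2}$. Take $\sigma=2m/d$ and use $1/(1-e^{-y})\le1+1/y$. The error is at most
$$\tfrac{64}{15}\bigl(1+\tfrac d{4m}\bigr)e^{-2m^2/d}\le6d\,e^{-2m^2/d}.$$

**Part 2.** By part 1 and polynomial exactness, some $m\le\lceil d/2\rceil$ with $m=O(\sqrt{d(b+\log d)})$ has quadrature error at most $2^{-b}/2$. Let $b'=b+O(\log s)$. The nodes and weights can be computed to $b'$ bits in $\tilde O(m^2b')$ time (Johansson and Mezzarobba, 2018, §1). On $[0,1]$ we have $|g_i|\le2$ and $|g_i'|\le4d$. Using the rounded rule therefore adds an error of $O(d\,2^{-b'})$.

Replace each leaf $(j,u,\tilde u)$ by $uz_j+\tilde u(1-z_j)$. The circuit now computes a multilinear polynomial that agrees with $v$ on the cube, so it computes $\bar v$. A forward and a backward pass give the derivative $\chi_\ell$ of the output with respect to every leaf $\ell$. Then
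$$\partial_i\bar v=\sum_{\ell\text{ on feature }i}(u_\ell\chi_\ell-\tilde u_\ell\chi_\ell).$$
All $d$ derivatives together take $O(s)$ operations.

Perform these operations in floating point with $b'$-bit mantissas. Exponents of $O(\log(sb))$ bits suffice. Expand the computed derivative into terms. Each term comes from a parse tree, which keeps one child of each sum and both children of each product. No gate occurs twice in a parse tree, since otherwise the children of some product would share a feature.

Each term thus undergoes $O(s)$ roundings. There are $O(1)$ per node of the tree, at most one per wire in the backward accumulations, and $O(s)$ in the last sum. The absolute values of the exact terms add up to at most $\overline{v^+}|_{z_i=1}+\overline{v^+}|_{z_i=0}\le2$. Hence each $g_i$ is evaluated with error $O(s\,2^{-b'})$, and the same bound holds for the quadrature sum. A suitable $b'$ makes the total error at most $2^{-b}$. Since $m\le s$, the time is $\tilde O(smb')=\tilde O(sd^{1/2}b^{3/2})$.

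**Part 3.** The integrand in (2) is an integer polynomial of degree below $d$. Thus $2^d\operatorname{lcm}(1,\dots,d)\,\phi_i$ is an integer. The multiplier is $2^{O(d)}$, so we apply part 2 with $b=O(d)$ and round. ∎

### C.2 Proof of Proposition 2

The upper bound follows from Proposition 1(1) and polynomial exactness.

For the lower bound, let $n=\lfloor(d-1)/2\rfloor$. Choose a feature $i$ and disjoint sets $D_1,D_2$ of $n$ other features each. Let $G$ be a matrix indexed by $\{0,\dots,n\}^2$ whose entries are independent centred Gaussians with standard deviation $\sigma=1/(4(n+1))$. Define
$$v(S)=\mathbf 1[i\in S]\;G_{|S\cap D_1|,\,|S\cap D_2|}.$$
By Chebyshev's inequality and a union bound, $|v|\le1$ with probability at least $15/16$. A correct algorithm with $m$ queries therefore succeeds on this distribution with probability at least $5/8$. Fix its random choices so that this remains true.

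We have $\bar v(z)=z_i\,p_1^\top Gp_2$, where the vector $p_k$ depends only on $z_{D_k}$. On the diagonal, its entries are the Bernstein polynomials $\binom nlt^l(1-t)^{n-l}$. By (1), $\phi_i=\langle G,\mathsf M\rangle$, where $\mathsf M$ is their Gram matrix on $[0,1]$. Its eigenvalues, in decreasing order, are
$$\nu_j=\frac{(n!)^2}{(n+j+1)!\,(n-j)!}=\frac1{n+1}\prod_{l=0}^{j-1}\frac{n-l}{n+2+l},\qquad 0\le j\le n$$
(see Allen and Kirby, 2020). For $l\le n/2$, the reciprocal of the $l$-th factor is at most $e^{4(l+1)/n}$. Hence $\nu_j\ge e^{-2j(j+1)/n}/(n+1)$ for $j\le n/2$.

A query reveals inner products of $G$ with matrices of the form $ap_2^\top+p_1a'^\top$, with $p_1,p_2$ fixed by the query. Every matrix in the span $\mathcal V$ of all revealed directions therefore has rank at most $2m$.

Conditional on the answers, the component of $G$ orthogonal to $\mathcal V$ is still an isotropic centred Gaussian with parameter $\sigma$. This follows by induction, because each query is determined by the earlier answers. So $\phi_i$ is conditionally Gaussian with standard deviation $\sigma\operatorname{dist}(\mathsf M,\mathcal V)$, where the distance is in Frobenius norm.

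If $2m>n/2$ we are done. Otherwise the Eckart–Young theorem gives $\operatorname{dist}(\mathsf M,\mathcal V)\ge\nu_{2m}$. If $\sigma\nu_{2m}\ge2\epsilon$, the success probability would be at most $1/\sqrt{2\pi}<5/8$. Consequently
$$e^{-4m(2m+1)/n}<8(n+1)^2\epsilon\le8\epsilon^{1/3},$$
which gives $m=\Omega(\sqrt{d\log(1/\epsilon)})$. ∎

### C.3 Proof of Theorem 3

**Step 1: polynomials for the batch.** Let $\pi_1,\dots,\pi_B$ be the first $B$ primes above $B$, each raised to the power $K+\log(MB)+1$. Let $\Pi=\prod_r\pi_r$. Then $\pi_r>MB\,2^K$ and $\log\Pi=O^*(B)$. Every nonzero difference of two elements of $[B]$ is a unit modulo $\Pi$.

For each fixed variable $\ell$, each $x\in[M]$ and each $\sigma\in\{0,1\}$, we choose an integer polynomial $A^\sigma_{\ell,x}$ of degree at most $B$ such that
$$A^\sigma_{\ell,x}(-q)\bmod\pi_r\ \text{ is }\ \begin{cases}\text{a unit}&\text{if }a_\ell(x,q,r)=\sigma,\\ 0&\text{otherwise.}\end{cases}\tag{4}$$

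For a general batch, Chinese remaindering and Lagrange interpolation modulo $\Pi$ give such a polynomial with degree below $B$ and coefficients in $[0,\Pi)$. For a split batch we instead take
$$\prod_{q:\ a_\ell(x,q)\ne\sigma}(t+q)\qquad\text{or}\qquad\prod_{r:\ a_\ell(r)\ne\sigma}\pi_r,$$
according to the indices on which $a_\ell$ depends. Lemma 2 applies with $e=O^*(B)$. Each polynomial costs $O^*(B^2)$ nodes in general and $O^*(B)$ nodes for a split batch.

**Step 2: substitution into $\Gamma$.** First smooth $\Gamma$ by conjoining tautologies $\ell\vee\neg\ell$, so that the children of each $\vee$ mention the same variables and the output mentions all variables (Darwiche, 2001). This costs $O^*(Y)$. Every parse tree now contains exactly one literal of each variable.

Give each variable $\ell$ its own coded bit, with indicator gates $\mathrm{Bit}_\ell^0$ and $\mathrm{Bit}_\ell^1$. If $\ell$ is free, put $G_\ell^\sigma=\mathrm{Bit}_\ell^\sigma$. If $\ell$ is fixed, also give it its own selector and its own block for Lemma 2, and put
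$$G_\ell^\sigma=\mathrm{Bit}_\ell^\sigma\wedge\bigvee_{x}\bigl(\mathrm{Sel}_{\ell,x}\wedge\mathrm{Poly}(A_{\ell,x}^\sigma)\bigr).$$
The selectors have parameter $R+\lceil\log K\rceil$, where $R$ is chosen in Step 4.

Let $F$ be $\Gamma$ with the literals $\ell$ and $\neg\ell$ replaced by $G_\ell^1$ and $G_\ell^0$. Each of these gates is built once and shared.

The circuit $F$ is a d-DNNF. Its conjunctions are decomposable because different variables use disjoint features. For the disjunctions, note that $G_\ell^0$ and $G_\ell^1$ are mutually exclusive, so an assignment to the features induces a partial assignment to the variables of $\Gamma$. If both children of a disjunction were true, they would stay true under any completion of that partial assignment. This is impossible in $\Gamma$.

By smoothness, $F$ is true exactly when the induced assignment is total and satisfies $\Gamma$. Define
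$$P_x(t)=\sum_{\sigma\models\Gamma}\ \prod_{\ell\text{ fixed}}A_{\ell,x}^{\sigma_\ell}(t),$$
an integer polynomial of degree at most $D:=KB$. Let $E=K+eK_1$, where $K_1$ is the number of fixed variables.

For $t\in I_x$, all selectors output $x$ with probability at least $1-2^{-R}$. Conditional on this event, $F$ is true with probability $\omega^EP_x(t)$. Hence
$$\bigl|[F](t)-\omega^EP_x(t)\bigr|\le2^{-R}\qquad(t\in I_x).\tag{5}$$

**Step 3: one integer determines the count.** By (4), only the models that extend $a(x,q,r)$ contribute to $P_x(-q)$ modulo $\pi_r$. They all contribute the same unit
$$U(x,q,r)=\prod_{\ell\text{ fixed}}A_{\ell,x}^{a_\ell(x,q,r)}(-q).$$
Choose integers $u_{x,q}\in[0,\Pi)$ with $u_{x,q}\,U(x,q,r)\equiv1\pmod{\pi_r}$ for every $r$. Then
$$Z:=\sum_{x,q}u_{x,q}P_x(-q)\equiv\sum_{x,q}\#\bigl(\Gamma\mid a(x,q,r)\bigr)\pmod{\pi_r}.$$
The right side lies in $[0,\pi_r)$. The count is therefore $\sum_r(Z\bmod\pi_r)$.

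Let $p_x$ be the coefficient vector of $P_x$, and put $f_{x,k}=\sum_qu_{x,q}(-q)^k$ for $0\le k\le D$. Then
$$Z=\sum_xf_x^\top p_x,\qquad \|f_x\|_2\le2^{O^*(B)}.$$
The vectors $f_x$ do not depend on $\Gamma$.

**Step 4: the integer is a combination of integrals.** Take window gates $\mathrm{Win}_x$ with parameter $R$ on new features. For an integer $h$ to be chosen and $0\le k,l\le D$, define
$$\mu_{x,k}=\int_\lambda^1[F]\,[\mathrm{Win}_x]\,t^k(1-t)\,\omega^h\,dt,\qquad (H_x)_{kl}=\int_{I_x}[\mathrm{Win}_x]\,t^{k+l}(1-t)\,\omega^{E+h}\,dt .$$
We have $I_x\subset[\lambda,1]$ for both values of $\lambda$. Using (5) on $I_x$, and $[\mathrm{Win}_x]\le2^{-R}$ elsewhere, we get
$$|\mu_{x,k}-(H_xp_x)_k|\le2^{-R},\qquad 0\le\mu_{x,k}\le4^{-h}.\tag{6}$$

On $J_x$ we have $[\mathrm{Win}_x]\ge\frac12$, $1-t\ge\frac38$ and $\omega\ge\frac{15}{64}$. By Lemma 3, the least eigenvalue of the symmetric matrix $H_x$ is at least
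$$\frac3{16}\Bigl(\frac{15}{64}\Bigr)^{E+h}\Bigl(\frac\eta{D+1}\Bigr)^{2D+2}.$$
So there is an integer $\Lambda=O^*(B)$, *independent of $h$ and $R$*, such that $\xi_x:=H_x^{-1}f_x$ satisfies
$$\|\xi_x\|_\infty\le2^\Lambda(64/15)^h\quad\text{for all }x,\qquad\text{and}\qquad 2^\Lambda\ge8M(D+1).$$

Now set
$$h=3\Lambda,\qquad R=b=9\Lambda,\qquad\Delta=2^{5\Lambda}.$$
Since $(16/15)^3<2$, we have $\|\xi_x\|_\infty<2^{8\Lambda}$. Let $c_{x,k}$ be $\xi_{x,k}/\Delta$ rounded toward zero, so that $|c_{x,k}|<2^h$. Because $Z=\sum_x\xi_x^\top H_xp_x$, the bounds (6) give
$$\Bigl|Z-\Delta\sum_{x,k}c_{x,k}\mu_{x,k}\Bigr|\le M(D+1)\bigl(2^{8\Lambda}2^{-R}+\Delta4^{-h}\bigr)\le\frac14.\tag{7}$$

Neither $H_x$ nor $c_{x,k}$ depends on $\Gamma$. The integer polynomials $[\mathrm{Win}_x]$ can be expanded gate by gate, and $H_x$ is rational. Exact rational arithmetic therefore computes all $c_{x,k}$ in $(KMB)^{O(1)}$ time. This computation and the construction of the gates $G_\ell^\sigma$ form the preprocessing.

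**Step 5: the integrals are Shapley values.** On a new block of $D+1$ features, let $\mathrm{Step}_k$ state that the first $k$ are true and the next is false. These gates are mutually exclusive, use $O(D)$ nodes together, and satisfy $[\mathrm{Step}_k]=t^k(1-t)$.

*Part 1.* Add a feature $z$. Let $z^{(x,k)}$ be the literal $z$ if $c_{x,k}\ge0$, and $\neg z$ otherwise. Put
$$C=F\wedge\bigvee_{x,k}\bigl(\mathrm{Win}_x\wedge\mathrm{Step}_k\wedge\mathrm{Num}_h(|c_{x,k}|)\wedge z^{(x,k)}\bigr),$$
where all the $\mathrm{Num}_h$ circuits use one new block. The disjuncts are mutually exclusive, so $C$ is a d-DNNF. By (2),
$$\phi_z=\sum_{x,k}c_{x,k}\mu_{x,k}.$$
Since $\Delta2^{-b}\le1/8$, inequality (7) shows that $Z$ is the integer nearest to $\Delta\hat\phi_z$.

The selectors and windows have $O^*(M^2B)$ nodes. The $\mathrm{Poly}$ and $\mathrm{Num}$ circuits have $O^*(MB^2)$ nodes in total, on only $O^*(B)$ features. The remaining part has $O^*(Y+MB)$ nodes.

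*Part 2.* Add a feature $z_{x,k}$ for each pair $(x,k)$, and put
$$C=F\wedge\mathrm{Num}_h(1)\wedge\bigvee_{x,k}\bigl(\mathrm{Win}_x\wedge\mathrm{Step}_k\wedge z_{x,k}\bigr).$$
By (2), the SV of $z_{x,k}$ is $\mu_{x,k}$. Replacing each $\mu_{x,k}$ in (7) by a $2^{-b}$-exact value adds an error of at most $M(D+1)\,\Delta\,2^{h-b}\le1/8$. Rounding again gives $Z$. For a split batch the $\mathrm{Poly}$ circuits have $O^*(MB)$ nodes in total, so $C$ has $O^*(Y+M^2B)$ nodes.

In both parts there are $O^*(M^2B)$ features. Recovery takes $O^*(MB)$ operations on $O^*(B)$-bit integers, which is $O^*(MB^2)$ time with fast arithmetic.

*Part 3.* Use the OBDD form of Lemma 1 throughout. A complete OBDD needs no smoothing. Replace each test of a free variable by a test of its coded bit. Replace each test of a fixed variable $\ell$ by a private copy of an OBDD that reads the coded bit $\sigma$, runs the selector to obtain $x$, and runs $\mathrm{Poly}(A_{\ell,x}^\sigma)$. The copy follows the $\sigma$-edge if all three succeed, and rejects otherwise. All copies for $\ell$ use the same features, and each has $O^*(M^4B^2)$ nodes.

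The result is an OBDD for $F$. At its accepting sink, read the window, the step block, the number block and $z$, in that order. This adds $O^*(M^4B^2)$ nodes and computes the function of part 1.

*Part 4.* Keep the free variables as features. For fixed $\ell$, substitute $G_\ell^\sigma=\bigvee_{x:\,a_\ell(x)=\sigma}\mathrm{Sel}_{\ell,x}$. As in Step 2, this gives a d-DNNF $F$. Put $C=z\wedge F\wedge\bigvee_x\mathrm{Win}_x$, so that
$$\phi_z=\sum_x\int_\lambda^1[F]\,[\mathrm{Win}_x]\,dt .$$
Let $\epsilon$ be the stated tolerance. Give all selectors and windows a parameter $R=O(K+\log M)$ with $MK2^{-R}\le\epsilon$.

When all selectors output $x$, the circuit $F$ computes $\Gamma\mid a(x)$. If the count is zero, each integrand is at most $K2^{-R}$, so $\phi_z\le\epsilon$. If $\Gamma\mid a(x)$ has a model, then $[F]\ge\frac12(3/8)^{K_0}$ and $[\mathrm{Win}_x]\ge\frac12$ on $J_x$. In that case $\phi_z\ge\frac\eta2(3/8)^{K_0}=4\epsilon$. An $\epsilon$-exact value separates the two cases. ∎

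### C.4 Proof of Corollary 4

Choose $\theta\in(0,1)$ with $\theta\kappa>\max\{\kappa-\delta,1\}$. Let $Y$, $M$ and $B$ be the largest powers of two not exceeding $n^\theta$, $n^{\theta(\alpha-\beta)/2}$ and $n^{\theta\beta}$, respectively. Then
$$M^2B\le n^{\theta\alpha},\qquad MB^2=\Theta\bigl(n^{\theta(\alpha+3\beta)/2}\bigr),\qquad YMB^2=\Theta(n^{\theta\kappa}).\tag{8}$$
For a randomized algorithm, coordinatewise medians of $O(\log n)$ runs make all calls below succeed together with probability at least $2/3$.

**Parts 1 and 2.** Consider the following *$k$-list problem*. A formula has $L$ leaves, divided into $k$ groups. For each group we are given a list of $N$ assignments to its leaves. We must decide whether one assignment from each list can be chosen to satisfy the formula.

The $k$-OV problem is a special case with $L=kK$. Formula satisfiability reduces to it with $N=2^{\lceil V/k\rceil}$, by dividing the variables into $k$ groups and listing their assignments. It therefore suffices to achieve time $N^{k-\gamma}L^{O(1)}$, with $k=3$ for part 1 and $k=2$ for part 2. The case $k=2$ implies the case $k=3$ by enumerating one list. So when $\beta=0$ we need only treat $k=2$.

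Let $n=\lceil N^{1/c}\rceil$ for a large constant $c$, and let $\zeta>0$ be a small constant. If $L>n^\zeta$, exhaustive search already takes $N^{k-1}L^{O(1)}$ time. Otherwise, all factors hidden by $O^*$ below are $n^{O(\zeta)}$.

Cut the first list into blocks of size $Y$, repeating entries to fill the last block. For each block, let $\Gamma$ read the index of an entry from $\log Y$ free variables and evaluate the formula with that entry substituted. Each remaining leaf is a separate fixed variable. For each entry the evaluation is a tree computation, so $\Gamma$ is a d-DNNF with $O^*(Y)$ nodes.

For $k=2$, cut the second list into batches of size $MB^2$. For $k=3$, cut the second and third lists into blocks of sizes $MB$ and $B$, so that each pair of blocks is a split batch. The answer is yes exactly when some $\Gamma$ has a positive count on some batch. Preprocessing all batches takes $N^{k-1}n^{O(1)}\le N^{k-1/2}$ time when $c$ is large.

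Apply Theorem 3(2) if $k=3$, Theorem 3(1) if $k=2$ and $\beta>0$, and Theorem 3(4) if $\beta=0$. By (8), for small $\zeta$ and large $n$, each circuit has at most $n$ nodes and at most $n^\alpha$ features. For $k=2$ this uses $\alpha+3\beta\le2$. If $\beta>0$, then $b\le n^\beta$. If $\beta=0$, the permitted tolerance is
$$\frac{Y^{-\log(8/3)}}{2^{10}M}\ge2^{-10}n^{-1.92}\ge n^{-2}.$$
In every case the assumed algorithm applies.

There are $O(N^k/n^{\theta\kappa})$ calls. Including construction and recovery, each costs
$$\tilde O(n^{\kappa-\delta})+O^*\bigl(n^\theta+n^{\theta(\kappa-1)}\bigr).$$
For small $\zeta$, this is $O(n^{\theta\kappa-\gamma'})$ for some $\gamma'>0$. The total time is $O(N^{k-\gamma'/c}+N^{k-1/2})$.

**Part 3.** Let the graph have $N$ edges and no isolated vertices. Color-coding (Alon et al., 1995) deterministically reduces the problem to $O_k(\log N)$ subgraphs with vertex classes $V_0,\dots,V_{k-1}$, in which every edge goes from some $V_i$ to $V_{i+1\bmod k}$. In such a subgraph, every closed walk of length $k$ is a $k$-cycle.

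Set $n=\lceil N^{1/\theta}\rceil$ and cut $V_0$ into blocks of size $MB^2$. For each block, let $\Gamma$ read the binary names of vertices $w,v_1,\dots,v_k,w'$ in this order. It accepts if $w$ and $v_k$ lie in the block, $w\to v_1\to\dots\to v_k$ is a walk, and $w'=v_k$. The names $w,w'$ are fixed and the others are free.

Storing the out-neighbours of each vertex in a trie makes $\Gamma$ a complete OBDD with $O(N\log N)$ nodes and $K=O(k\log N)$ variables. Only $O(MB^2\log N)$ nodes test fixed variables, because membership of $v_k$ in the block is checked before $w'$ is read. Let the batch consist of the assignments $w=w'=v$ for $v$ in the block. Its count is positive exactly when a $k$-cycle meets the block.

Theorem 3(3) gives an OBDD with $O^*(N+M^5B^4)$ nodes, and $M^5B^4\le n^{4\theta\alpha}$. Choose $\alpha_0\le1/4$ small enough that preprocessing a batch takes $O^*(n)$ time. For large $N$, the OBDD has at most $n$ nodes and at most $n^\alpha$ features, and $b\le n^\beta$. By (8), the total time is
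$$\tilde O_k\Bigl(\frac N{MB^2}\bigl(n^{\kappa-\delta}+n\bigr)\Bigr)=\tilde O_k\Bigl(N^2\,\frac{n^{\kappa-\delta}+n}{n^{\theta\kappa}}\Bigr)=O_k(N^{2-\gamma}),$$
where $\gamma>0$ does not depend on $k$. ∎
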